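# Approximate Feedback Equilibria Are PSPACE-Hard in Stagewise Monotone Two-Player Games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-Agent Reinforcement Learning, Dynamic Games, Feedback Nash Equilibrium, Policy Sensitivity, Computational Complexity

### Contribution(s)

1. We prove that computing an approximate feedback Nash equilibrium of a deterministic two-player game is PSPACE-hard at inverse-polynomial tolerance, even when every stage game is quadratic and strongly monotone.
   **Context:** Laine et al. (2023) showed that the optimality conditions of nonlinear games contain nested policy derivatives. To our knowledge, no lower bound for general algorithms was known under such regularity.
2. We prove an unconditional exponential lower bound for learners that may take arbitrary linear measurements of the costs.
   **Context:** This access model includes differentiable simulators that return exact derivatives of any order.

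## Abstract

Feedback Nash equilibria are a standard solution concept in multi-agent control and reinforcement learning. For nonlinear games, practical solvers discard the higher-order sensitivities of later policies. We ask whether an efficient method could instead compute a true equilibrium when the game is well behaved, and show that none can unless P = PSPACE. Our hard games have two players, deterministic linear dynamics and costs of degree four. Every stage game is strongly monotone, and the equilibrium is unique and smooth. Nevertheless, the first action of every deterministic ε-equilibrium decides a quantified Boolean formula, with ε inverse-polynomial in the horizon. The proof uses one stage of play to differentiate the continuation value exactly. It then shows that approximate equilibrium enforces a linearity test, which keeps errors from compounding. The construction also gives hardness of verifying an equilibrium trajectory, an exponential query lower bound, and hardness of hypergradients in strongly convex multilevel optimization.

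## 1 Introduction

Agents that share a dynamical system must anticipate how the others will react to future states. The feedback Nash equilibrium, or pure Markov perfect equilibrium, formalizes this requirement (Başar and Olsder, 1999). In finite-horizon linear-quadratic games with strongly monotone stages, a Riccati recursion computes it. For nonlinear games, a common approach is to optimize a single trajectory, which avoids representing value functions on a high-dimensional state space (Fridovich-Keil et al., 2020).

When the players' objectives differ, this approach meets an obstacle. A player's optimality condition contains the derivative of the opponent's next policy. That derivative depends on second derivatives of the policies after it, and so on. Laine et al. (2023) identified this nesting and introduced *quasi-policy* approximations that drop the higher derivatives. Their analysis concerns one way of evaluating the optimality conditions. It leaves open whether another algorithm could be efficient when all stage problems are convex, especially if an approximate equilibrium suffices.

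We answer this question negatively, assuming P ≠ PSPACE. The hardness does not come from nonconvex stage problems, multiple equilibria, random transitions or a growing number of players.

The central observation is that *stationarity lets a stage of play differentiate the continuation value, while approximate stationarity tests that value for linearity*. The first property makes the exact equilibrium evaluate a formula. The second forces every approximate equilibrium to give the same answer.

Sections 2 and 3 cover earlier work and definitions. Section 4 explains the role of policy sensitivities, and Section 5 gives the construction and the results. Examples, discussion and conclusions follow in Sections 6–8. All proofs are in the appendices.

## 2 Related Work

The closest work is Laine et al. (2023), whose necessary conditions for a horizon-$T$ game involve derivatives of order $T$. Quasi-policy approximations remain in use, for example in the mixed-hierarchy games of Khan et al. (2026). The same nesting occurs in multilevel optimization. There, the gradient algorithm of Sato et al. (2021) has cost factorial in the number of levels. Gu and Chen (2024) obtain a polynomial count of matrix operations by treating derivatives of reduced gradients as available. Our Theorem 3 shows that the total time cannot be polynomial unless P = PSPACE.

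Earlier *hardness results* rely on features that our games lack. Alternating discrete choices (Stockmeyer and Meyer, 1973) and multilevel linear programs (Jeroslow, 1985) have nonconvex reduced problems. Games against nature use random transitions (Papadimitriou, 1985). The PPAD-hardness of Daskalakis et al. (2023) concerns stationary equilibria of discounted stochastic games.

Several *proof ingredients* are borrowed. The hardness of iterated partial derivatives goes back to Valiant (1982). We use the arithmetization of Shamir (1992) and the degree reduction of Shen (1992). Testing a function along axis-parallel lines follows the idea of Babai et al. (1991), and our query bound uses an argument from adaptive sensing (Arias-Castro et al., 2013). What is new is that a deterministic, stagewise monotone game can carry out both the degree reduction and the test.

## 3 Preliminaries

### Dynamic Games and Feedback Equilibria

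A game has players A and B, a horizon $T$, state boxes $X_1,\dots,X_{T+1}\subset\mathbb R^d$ and an action box $\mathcal U$. At stage $t$ the players simultaneously choose $u,v\in\mathcal U$. Player $i$ pays $\ell^i_t(x,u,v)$, and the state moves to $f_t(x,u,v)\in X_{t+1}$. The terminal costs are $g^i$.

A policy profile consists of arbitrary maps $\pi^i_t:X_t\to\mathcal U$. Its costs-to-go are $V^i_{T+1}=g^i$ and

$$Q^i_t(x,u,v)=\ell^i_t(x,u,v)+V^i_{t+1}(f_t(x,u,v)),\qquad V^i_t(x)=Q^i_t(x,\pi^A_t(x),\pi^B_t(x)).$$

The profile is an **ε-equilibrium** if, for all $t$, $x\in X_t$ and $u,v\in\mathcal U$,

$$V^A_t(x)\le Q^A_t(x,u,\pi^B_t(x))+\varepsilon,\qquad V^B_t(x)\le Q^B_t(x,\pi^A_t(x),v)+\varepsilon. \tag{1}$$

For $\varepsilon=0$ this is a feedback Nash equilibrium. Any profile that is an ε-Nash equilibrium of every subgame satisfies (1), so our lower bounds cover that notion too.

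**Notation:** A polynomial is *multi-affine* if it has degree at most one in each variable. Constants hidden in $O(\cdot)$ are absolute.

## 4 Stagewise Monotonicity and Policy Sensitivity

We study games in which each step of backward induction is easy.

**Assumption 1.** *There is $\alpha>0$ such that the following holds for $t=T,\dots,1$ and all $x\in X_t$, when the later stages are played in exact equilibrium. Both $Q^i_t$ are quadratic in $(u,v)$. The map $G_t=(\nabla_uQ^A_t,\nabla_vQ^B_t)$ is α-strongly monotone in $(u,v)$ and vanishes at an interior point of $\mathcal U^2$.*

Each stage game then has exactly one Nash equilibrium, the zero of $G_t$ (Rosen, 1965). The feedback equilibrium is therefore unique. For smooth games, implicit differentiation of $G_t=0$ gives

$$\nabla\pi_t=-(\nabla_{(u,v)}G_t)^{-1}\nabla_xG_t,\qquad \nabla V^A_t=\nabla_xQ^A_t+(\nabla\pi^B_t)^\top\nabla_vQ^A_t. \tag{2}$$

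If the two players' costs are equal or opposite, then $\nabla_vQ^A_t=0$ at equilibrium and the last term disappears. One backward pass along a proposed trajectory then computes the value gradients and checks $G_t=0$ at every stage. This decides whether it is the equilibrium trajectory.

For other costs, the last term makes $\nabla V_t$ depend on $\nabla^2V_{t+1}$. Our construction computes with this dependence.

## 5 Hardness of Feedback Equilibria

Throughout, we set

$$K=250,\qquad R=600,\qquad \nu=\frac1{C_0T^2},\qquad \varepsilon=\nu^{20},$$

where $C_0$ is a sufficiently large absolute integer. Hidden constants in error bounds do not depend on $C_0$.

### 5.1 Differentiation by Equilibrium Play

Let $\mathcal U=[-R,R]^2$, $u=(a,p)$ and $v=(b,q)$. A stage is specified by a linear map $\Gamma(x,s)$ with scalar $s$, a polynomial $h(x,r)$, and a number $\mu\in\{\nu,K\}$. With $\kappa=1+\mu\nu$, define

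$$\begin{aligned}
f(x,u,v)&=\Gamma\big(x,\nu(b-a)\big),\\
\psi&=\tfrac\nu2\big[\kappa(a^2-b^2)+(p-b)^2-(q-a)^2\big],\\
\ell^A&=\psi+h(x,\kappa q),\qquad \ell^B=-\psi-h(x,\kappa a).
\end{aligned}\tag{3}$$

The players pull the state in opposite directions with $a$ and $b$, and predict each other's pull with $p$ and $q$. Neither controls the $h$-term in its own cost. We call $r=\kappa q$ the *reading* of the stage.

**Lemma 1 (Exact differentiation).** *Let the continuation values be $V$ for A and $-V$ for B. Suppose that $W(s)=V(\Gamma(x,s))$ has degree at most two, with $|W'(0)|\le R/2$ and $|W''|\le\mu/2$. Then the stage game at $x$ meets the conditions of Assumption 1 with $\alpha=\nu^3/2$. Its equilibrium is $a=b=p=q=W'(0)/\kappa$, and its values are*

$$\pm\big[W(0)+h(x,W'(0))\big]. \tag{4}$$

The state is $x=(z,w,y)\in\mathbb R^m\times\mathbb R\times\mathbb R$, so $d=m+2$. The box $X_t$ consists of the states with $|y|\le2\nu R$ and with $(z,w)$ within sup-distance $2\nu Rt$ of $[0,1]^{m+1}$. All our games have $d\le T$.

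A stage acts *along* a coordinate of $(z,w)$ if $\Gamma$ adds $s$ to that coordinate and sets $y=0$. We assemble games backward in time from three blocks. Each turns a continuation value $wU(z)$ into a value of the same form.

- **Sub$(j,\varphi)$** is one stage along $z_j$, with $\mu=\nu$ and $h=(\varphi(z)-z_j)r$. Here $\varphi$ is $\frac12$, $1-z_i$ or $z_iz_l$, with $i,l,j$ distinct.
- **Map$(\chi)$** is one stage along $w$, with $\mu=\nu$ and $h=w(\chi(r)-r)$. Here $\chi$ is one of
$$r,\qquad r^2,\qquad 2r-r^2,\qquad \chi_\forall=r(2r-1),\qquad \chi_\exists=r(3-2r).$$
- **Lin$(j)$** has two stages, both with $\mu=K$. The earlier has $\Gamma(x,s)=(z+se_j,w,s)$ and $h=r$. The later acts along $z_j$, with
$$h=\big[\omega(z_j-y)(1-y)-y\big]r,\qquad \omega(\zeta)=\tfrac12\zeta(1-\zeta).$$

**Lemma 2 (Exact action of the blocks).** *Let the continuation values be $\pm wU(z)$, where $U$ has degree at most two in each variable and $|U|\le2$ on $[0,1]^m$. For Sub$(j,\varphi)$, assume also that $U$ is affine in $z_j$. Then Lemma 1 applies at every state of every stage of the block, and $U$ is replaced as follows:*

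$$\begin{aligned}
\mathrm{Sub}(j,\varphi):&\quad U|_{z_j=\varphi(z)},\\
\mathrm{Map}(\chi):&\quad \chi(U),\\
\mathrm{Lin}(j):&\quad (1-z_j)\,U|_{z_j=0}+z_j\,U|_{z_j=1}.
\end{aligned}$$

*For each fixed order, the partial derivatives of the resulting values and policies are bounded by a constant.*

### 5.2 Analysis of Approximate Equilibria

Differentiation amplifies noise, so a direct perturbation analysis of (4) fails after a few stages. We instead extract structure from condition (1).

Fix any ε-equilibrium of a game built from these blocks with $g^B=-g^A$. Write $\tilde V_t$ for A's cost-to-go under this profile; it may be discontinuous. Let $\operatorname{cl}$ denote clipping to $[-R/2,R/2]$.

**Lemma 3 (Approximate differentiation).** *At any stage $t$ and state $x$, let $r$ be the reading and put $\tilde W(s)=\tilde V_{t+1}(\Gamma(x,s))$. Then*

$$\big|\tilde V_t(x)-\tilde W(0)-h(x,r)\big|\le\nu^3, \tag{5}$$

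*and, for both $s=\nu$ and $s=-\nu$,*

$$\Big|\operatorname{cl}\Big(\frac{\tilde W(s)-\tilde W(0)}s\Big)-\operatorname{cl}(r)\Big|\le\tau,\qquad \tau=\frac{\mu\nu}2+\nu^2. \tag{6}$$

Thus the left and right difference quotients must nearly agree. When $\mu=\nu$, this forces near-linearity along a whole edge of the cube.

Call a state a *vertex* if $(z,w)\in\{0,1\}^{m+1}$ and $y=0$. We omit $y$ from the notation at vertices.

**Lemma 4 (Approximate action of the blocks).** *Let $\tilde V$ and $\tilde V^+$ be A's costs-to-go at the start and end of a block, and suppose $|\tilde V^+|\le2$ at all vertices. Put $\tilde U^+(z)=\tilde V^+(z,1)-\tilde V^+(z,0)$. At every vertex, $\tilde V$ is within $O(\nu)$ of*

$$\begin{aligned}
\mathrm{Sub}(j,\varphi):&\quad (1-\varphi)\,\tilde V^+|_{z_j=0}+\varphi\,\tilde V^+|_{z_j=1},\\
\mathrm{Map}(\chi):&\quad \tilde V^+(z,0)+w\,\chi(\tilde U^+(z)),\\
\mathrm{Lin}(j):&\quad \tilde V^+.
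\end{aligned}$$

*The reading of a Map block at a vertex is $\tilde U^+(z)+O(\nu)$.*

The error added by a block does not depend on the errors already present. This is what makes an inverse-polynomial tolerance sufficient.

### 5.3 Main Results

**Theorem 1 (Hardness of approximate feedback equilibria).** *Given a quantified Boolean formula $\Psi(\xi)$ with free variables $\xi$, one can construct in polynomial time a two-player game with the following properties.*

1. *The dynamics are deterministic and linear, $X_t\subset[-2,2]^d$, and $\mathcal U=[-R,R]^2$. All costs are polynomials of degree at most four with bounded rational coefficients.*
2. *Assumption 1 holds with $\alpha=\Theta(T^{-6})$. The equilibrium values satisfy $V^A_t=-V^B_t$. Equilibrium values and policies are polynomials whose partial derivatives of each fixed order are bounded by a constant.*
3. *For Boolean $\xi$, let $x_\xi$ be the state with free-variable coordinates $\xi$ and all other coordinates zero. In every ε-equilibrium, with $\varepsilon=\Theta(T^{-40})$, the first-stage action $q$ at $x_\xi$ satisfies $|q-\Psi(\xi)|\le\frac14$.*

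**Corollary 1.** *For games with properties 1 and 2, and with ε as above:*

*(a) It is PSPACE-hard to output, within $\frac15$, the first action at a given state of some ε-equilibrium.*

*(b) Unless PSPACE ⊆ P/poly, such games do not always have ε-equilibria computable by polynomial-size Boolean circuits.*

*(c) It is PSPACE-hard to decide whether the all-zero trajectory is the exact equilibrium trajectory from the origin.*

Part (b) covers ReLU policy networks of polynomial description length, however they are trained. Part (c) contrasts with the single backward pass of Section 4.

The next result needs no complexity assumption. Suppose that a learner knows the whole game except for the polynomial $g^A=-g^B$. A *measurement* returns the exact value of any linear functional of $g^A$, such as a derivative of any order at any point.

**Theorem 2 (Query lower bound).** *For every $d\ge3$ there is a family of games with horizon $O(d^2)$ that differ only in their terminal costs and have property 2 of Theorem 1, for which the following holds. Any adaptive randomized learner that solves task (a) at the origin with probability $\frac23$ on every member needs $\Omega(2^d/d)$ measurements.*

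Finally, consider a multilevel program, in which each level minimizes its objective while anticipating the responses of all lower levels. Substituting those responses gives that level's *reduced objective*. The derivative of the top reduced objective $F$ is the *hypergradient*.

**Theorem 3 (Hardness of hypergradients).** *Consider multilevel programs with one interval-constrained scalar per level and polynomial objectives of degree at most four, in which every reduced objective is a strongly convex quadratic in its own variable. It is PSPACE-hard to decide whether $F'(0)=0$ or $F'(0)=-1$, even when all lower-level responses at $0$ are known to be zero.*

## 6 Illustrative Examples

**Degree reduction.** Apply Lin to $U=z^2$, writing $\omega=\omega(z)$. The earlier stage sees

$$W(s)=w\big[(z+s)^2+2(\omega-(1+\omega)s)(z+s)\big].$$

Hence $W(0)=w(z^2+2\omega z)$ and $W'(0)=2w\omega(1-z)$. Their sum is $wz$. The value has become the interpolant between $z=0$ and $z=1$, although $z$ never moves in equilibrium.

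**Quantifiers.** The predicate $z_1\ne z_2$ has multi-affine extension $z_1+z_2-2z_1z_2$. The block Sub$(2,\frac12)$ turns it into the constant $\frac12$. Then $\chi_\exists(\frac12)=1$ and $\chi_\forall(\frac12)=0$ are the truth values of $\exists z_2\,(z_1\ne z_2)$ and $\forall z_2\,(z_1\ne z_2)$.

## 7 Discussions

The block Lin$(j)$ has the same effect as replacing $z_j$ by a Bernoulli variable with mean $z_j$. A second player can therefore supply the branching that random transitions supply in games against nature. The departure from zero-sum play is slight: the sum of the stage costs, $h(x,\kappa q)-h(x,\kappa a)$, vanishes under equilibrium play at every state.

For algorithm design, Corollary 1 implies that no polynomial-time refinement of quasi-policy methods can guarantee an ε-equilibrium under Assumption 1, unless P = PSPACE. Such a guarantee needs further structure.

### Limitations

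Our results on approximate equilibria concern deterministic policies that satisfy (1) at every state. They do not cover randomized approximate equilibria, or Nash equilibria from a single initial state. Assumption 1 gives convexity in the current action; the costs need not be convex in the state. The dimension grows with the formula, and the exponents have not been optimized. Theorem 3 concerns exact lower-level responses. We do not claim membership in PSPACE for the whole class.

## 8 Conclusions

The nested policy derivatives of general-sum dynamic games reflect a computational barrier that applies to all algorithms. Two players, linear dynamics and quartic costs suffice for PSPACE-hardness, even with strongly monotone stage games and inverse-polynomial tolerance. Whether randomized policies make approximate equilibria easier in this class remains open.

## A Proofs of Lemma 1 and Lemma 2

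### A.1 Proof of Lemma 1: Exact Differentiation

Put $\Phi=\psi+W(\nu(b-a))$. Then $Q^A=\Phi+h(x,\kappa q)$ and $Q^B=-\Phi-h(x,\kappa a)$. Both are quadratic in the actions, because every $h$ we use has degree at most two in $r$.

The $h$-terms do not involve the player's own action, so $G=(\nabla_u\Phi,-\nabla_v\Phi)$. In the coordinates $(a,p,b,q)$, the symmetric part of its Jacobian is

$$\operatorname{diag}\big(\nu^2(\mu+W''),\ \nu,\ \nu^2(\mu-W''),\ \nu\big)\succeq\tfrac12\nu^3I.$$

With $W'$ evaluated at $\nu(b-a)$, we have

$$G=\nu\big(\kappa a+q-a-W',\ \ p-b,\ \ \kappa b+p-b-W',\ \ q-a\big).$$

This vanishes at the interior point $a=b=p=q=W'(0)/\kappa$. There $\psi=0$ and $b-a=0$, which gives (4). ∎

### A.2 Proof of Lemma 2: Exact Action of the Blocks

Each stage displaces a coordinate of $(z,w)$ by at most $2\nu R$ and leaves $|y|\le2\nu R$, so it maps $X_t$ into $X_{t+1}$. For large $C_0$, all these boxes keep $(z,w)$ within $\rho=1/(8d)$ of the unit cube.

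By Markov's polynomial inequalities, a quadratic bounded by $M$ on an interval of length at least one has first and second derivatives bounded there by $8M$ and $16M$. Enlarging the interval by $\rho$ on each side therefore multiplies the bound by at most $1+8\rho+8\rho^2\le e^{8\rho}$.

Apply this to $V=wU$ one coordinate at a time. On the enlarged cube we obtain

$$|V|\le2e,\qquad |\partial V|\le44,\qquad |\partial^2V|\le88$$

along each coordinate. Repeating the argument bounds the mixed derivatives of each fixed order.

For Sub, $W$ is affine with slope $\partial_jV$. Formula (4) gives $V+(\varphi-z_j)\partial_jV=V|_{z_j=\varphi}$.

For Map, $W$ is affine with slope $U$. Formula (4) gives $wU+w(\chi(U)-U)=w\chi(U)$.

For Lin, let primes on $V$ denote $\partial_j$. The later stage has $W'(0)=V'$ and $W''=V''$, so Lemma 1 applies. Writing $\omega=\omega(z_j)$, the earlier stage then sees

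$$W(s)=V(z+se_j,w)+\big(\omega-(1+\omega)s\big)V'(z+se_j,w).$$

This is quadratic in $s$, with

$$W(0)=V+\omega V',\qquad W'(0)=\omega(V''-V'),\qquad W''=-(1+2\omega)V''.$$

Since $|\omega|\le\frac18$, we have $|W'(0)|\le17$ and $|W''|\le110\le K/2$. Lemma 1 gives the value $V+\omega V''$. This operator sends $1,z_j,z_j^2$ to $1,z_j,z_j$, so it is the claimed interpolation.

These formulas express all values and policies through derivatives of $V$ of order at most two. The final assertion follows. ∎

## B Proofs of Lemma 3 and Lemma 4

### B.1 Proof of Lemma 3: Approximate Differentiation

**Predictions are accurate.** Player A can replace $p$ by $b$, and B can replace $q$ by $a$, without affecting the next state. By (1), at every stage and state,

$$|p-b|,\ |q-a|\le\sqrt{2\varepsilon/\nu}=O(\nu^{19/2}).$$

Each $h$ is $O(1)$-Lipschitz in $r$ on the relevant range. Hence $|\ell^A+\ell^B|=O(\nu^{19/2})$ under the profile. Since $T\le\nu^{-1/2}$, the cost-to-go of B is $-\tilde V_t+O(\nu^9)$ at every stage and state.

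**Deviations in the pull.** Let $s_0=\nu(b-a)$. Expanding $\psi$ in (1), every displacement $s$ that A can reach by changing $a$ satisfies

$$\tilde W(s)-\tilde W(s_0)\ge(\kappa a+q-a)(s-s_0)-\tfrac\mu2(s-s_0)^2-\varepsilon.$$

The corresponding expansion for B has slope $\kappa b+p-b$. Using the first step, we get

$$\tilde W(s)-\tilde W(s_0)\ge\kappa a(s-s_0)-\tfrac\mu2(s-s_0)^2-O(\nu^9)\quad\text{if A can reach }s, \tag{7}$$

$$\tilde W(s)-\tilde W(s_0)\le\kappa b(s-s_0)+\tfrac\mu2(s-s_0)^2+O(\nu^9)\quad\text{if B can reach }s. \tag{8}$$

**The pulls nearly cancel.** Either player can reach $s=0$ by matching the other's pull. Comparing (7) and (8) there gives

$$(\kappa\nu-\mu\nu^2)(b-a)^2=\nu(b-a)^2\le O(\nu^9).$$

So $|b-a|=O(\nu^4)$. It follows that $\psi$, $\tilde W(s_0)-\tilde W(0)$, $\kappa a-r$ and $\kappa b-r$ are all $O(\nu^4)$. Since $\tilde V_t(x)=\psi+h(x,r)+\tilde W(s_0)$, this proves (5) for large $C_0$.

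**Difference quotients.** Let $D(s)=(\tilde W(s)-\tilde W(0))/s$.

Suppose first that $r\ge-R/2$. Then $a,b\ge-R+1$. Player A can reach $s=\nu$ by playing $b-1$, and B can reach $s=-\nu$ by playing $a-1$. Inequalities (7) and (8), respectively, give

$$D(\pm\nu)\ge r-\mu\nu/2-O(\nu^3)\ge r-\tau.$$

Therefore $\operatorname{cl}(D(\pm\nu))\ge\operatorname{cl}(r)-\tau$. If $r<-R/2$, this last inequality holds trivially.

Similarly, if $r\le R/2$, the deviations to $b+1$ and $a+1$ give $D(\pm\nu)\le r+\tau$. If $r>R/2$, the clipped upper bound is trivial. This proves (6). ∎

### B.2 Proof of Lemma 4: Approximate Action of the Blocks

**An estimate along edges.** The last stage of each block acts along a coordinate. Take an edge of the unit cube in that direction, and divide it into $N=1/\nu$ equal steps. Let $D_1,\dots,D_N$ be the difference quotients of $\tilde V^+$ over these steps, at $y=0$. Their mean $\Delta$ is the difference of the endpoint values, so $|\Delta|\le4$.

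Consider the reading $r$ of this stage at a grid point, with any $|y|\le\nu$. The stage resets $y$, so (6) gives $|\operatorname{cl}(r)-\operatorname{cl}(D_i)|\le\tau$ for each adjacent step $i$. Chaining these inequalities shows that all clipped quotients and readings on the edge are within $2N\tau=\mu+2\nu$ of one another.

Some $D_i$ is at most $4$, and some $D_i$ is at least $-4$. Since $4+K+2\nu<R/2$, no clipping occurs. Consequently

$$|r-\Delta|\le\mu+2\nu,\qquad |r-D_i|\le\tau\ \text{ for each adjacent step }i. \tag{9}$$

**Sub and Map.** Here $\mu=\nu$, so $r=\Delta+O(\nu)$. At a vertex, (5) gives $\tilde V(x)=\tilde V^+(x)+h(x,\Delta)+O(\nu)$. Substituting the two choices of $h$ yields the stated formulas. For Map, $\Delta=\tilde U^+(z)$.

**Lin.** Fix a vertex $x$, and choose $s=\pm\nu$ pointing into the edge in direction $z_j$. Let $\tilde W$ be the continuation function of the earlier stage at $x$.

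Since $\omega(z_j)=0$, the later stage has $h=-sr'$ at the state $(z+se_j,w,s)$, where $r'$ is its reading. By (5) and the second part of (9),

$$\tilde W(s)=\tilde V^+(z+se_j,w,0)-sr'+O(\nu^3)=\tilde V^+(x)+O(\nu^2).$$

At $x$ itself the later stage has $h=0$, so $\tilde W(0)=\tilde V^+(x)+O(\nu^3)$. By (6), the reading of the earlier stage is $r=O(\nu)$. Finally, (5) gives

$$\tilde V(x)=\tilde W(0)+r+O(\nu^3)=\tilde V^+(x)+O(\nu).\qquad∎$$

## C Proofs of Theorem 1 and Corollary 1

### C.1 The Game

Write $\Psi(\xi)=\mathsf Q_1z_1\cdots\mathsf Q_kz_k\,C(\xi,z_1,\dots,z_k)$, where $C$ is a circuit of NOT gates and AND gates with distinct inputs. We may assume that it has at least one gate. Use one coordinate of $z$ for each variable and each gate. A *sweep* is the sequence Lin$(1),\dots,$ Lin$(m)$.

Start from $g^A=-g^B=wz_{\rm out}$, where $z_{\rm out}$ belongs to the output gate. Prepend blocks in the following order.

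1. For each gate $j$ in reverse topological order, prepend Sub$(j,\varphi_j)$ and then a sweep. Here $\varphi_j$ is the gate's polynomial, $1-z_i$ or $z_iz_l$.
2. For $i=k,\dots,1$, prepend Sub$(i,\frac12)$. Then prepend Map$(\chi_{\mathsf Q_i})$, Map$(r^2)$ and Map$(2r-r^2)$, with a sweep after each. We call this a *round*.
3. Prepend Map$(r)$, which becomes stage 1.

The horizon is $T=O(m^2)$, and property 1 holds by construction.

### C.2 The Exact Equilibrium

Call the restriction of $U$ to $\{0,1\}^m$ its *table*. We claim that before each Sub or Map block, $U$ is multi-affine with its table in $[0,1]$.

Such a $U$ lies in $[0,1]$ on the cube. The block then produces a polynomial of degree at most two in each variable, bounded by $2$ on the cube. A sweep keeps this bound, preserves the table and restores multi-affinity. The block Sub$(i,\frac12)$ preserves multi-affinity by itself.

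It remains to follow the tables. Step 1 keeps them Boolean and ends with the table of $C$. In a round, averaging over $z_i$ gives $0$, $\frac12$ or $1$, and $\chi_{\mathsf Q_i}$ maps this to the quantified truth value. The next two maps fix $0$ and $1$. This proves the claim and shows that the final table is $\Psi(\xi)$.

Lemmas 1 and 2 therefore apply throughout, which gives property 2.

### C.3 Approximate Equilibria

**Lemma 5 (Error correction).** *Let $\delta=10^{-3}$. Start from a table within $\delta$ of a Boolean table in sup-norm. Apply the four operations of a round, with additive perturbations whose sup-norms sum to at most $\delta^2$. Then every intermediate table is within $\frac1{10}$ of its error-free counterpart, and the final table is within $\delta$ of it.*

*Proof.* Averaging is nonexpansive, and the three polynomials are $4$-Lipschitz on $[-0.1,1.1]$. All errors are therefore at most $64(\delta+\delta^2)<\frac1{10}$.

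Without perturbations, each entry after $\chi_{\mathsf Q_i}$ is within $4\delta$ of the correct bit. The last two maps compose to $1-(1-r^2)^2$. This sends a point within $\eta\le0.1$ of a bit to within $5\eta^2$ of that bit. The perturbations contribute at most $64\delta^2$, so the final error is at most $80\delta^2+64\delta^2<\delta$. ∎

Fix an ε-equilibrium. At block boundaries, track the baseline $\tilde V(z,0)$ and the table $\tilde U(z)=\tilde V(z,1)-\tilde V(z,0)$. At the terminal time the baseline is zero and the table is exact.

Whenever Lemma 4 applies, a block preserves or averages the baseline, up to $O(\nu)$. It also applies its exact table operation to $\tilde U$, up to $O(\nu)$. These perturbations sum to $O(T\nu)$, which is at most $\delta^2$ for large $C_0$.

We now argue by induction over the blocks. The baseline stays within $\delta^2$ of zero, and the table error during step 1 is at most $\delta^2$. By Lemma 5, the table error is at most $\frac1{10}$ during each round and at most $\delta$ after it. Hence $|\tilde V|\le2$ at all vertices, so Lemma 4 applies to the next block.

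The first-stage reading at $x_\xi$ is therefore within $\delta+O(\nu)$ of $\Psi(\xi)$. Since $q=r/(1+\nu^2)$, property 3 follows. ∎

### C.4 Proof of Corollary 1

Evaluating closed quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). Part (a) follows because $\frac14+\frac15<\frac12$.

For (b), the same completeness proof expresses any PSPACE language, at each input length, by one polynomial-size formula $\Psi(\xi)$. A circuit for the first-stage policy of the corresponding game decides all inputs of that length.

For (c), take a closed formula $\Psi$ and replace $C$ by $\theta\wedge C$, where $\theta$ is a new free variable. The resulting game has stage-1 value $w\theta\Psi$. From the origin, all equilibrium actions are zero, for two reasons:

- In Sub and Lin blocks, $W'(0)$ has the factor $w=0$.
- In Map blocks, $W'(0)=U(0)$. This is zero because every table after step 1 vanishes where $\theta=0$.

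Now change stage 1 to have $h=r$, so that its value becomes $(1+w)\theta\Psi$. Prepend a stage along $\theta$ with $h=0$ and $\mu=\nu$. Lemma 1 applies to both stages. From the origin, the new first actions equal $\Psi/\kappa$, and all states and later actions are zero. So the trajectory is all-zero exactly when $\Psi$ is false. ∎

## D Proof of Theorem 2

Let $k=d-2$. For a table $Y:\{0,1\}^k\to\mathbb R$, let $\hat Y$ be its multi-affine extension. Take $g^A=w\hat Y(z)$, and apply steps 2 and 3 of Appendix C.1 with all quantifiers existential. The family consists of the games for which $Y$ is within $\delta$ of a Boolean table.

By Lemma 5, the exact tables stay in $[-0.1,1.1]$, where each $\chi$ is bounded by $2$. So Lemma 2 applies throughout and gives property 2. The induction of Appendix C.3 shows that, in every ε-equilibrium, the first action $q$ is within $\frac14$ of the OR of the Boolean table. A successful learner thus computes this OR.

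Let $\sigma^2=\delta^2/(2k+12)$. Under the law $P_0$, the entries of $Y$ are independent $\mathcal N(0,\sigma^2)$. Under $P_z$, we add $1$ to entry $z$. In either case, all noise entries are at most $\delta$ in absolute value except with probability $2^{k+1}e^{-k-6}<0.01$.

Suppose that the learner uses at most $n<2^k$ measurements on the family. Stop it after $n$ measurements on any other input. It answers "OR $=1$" with probability at most $\frac13+0.01$ under $P_0$, and at least $\frac23-0.01$ under each $P_z$. The transcript laws therefore have total variation distance at least $0.3$. By Pinsker's inequality, their KL divergence is at least $0.18$.

Each measurement is an inner product $\langle c_i,Y\rangle$. By Gram–Schmidt and padding, we may assume that $c_1,\dots,c_n$ are orthonormal. Given the learner's randomness and the earlier answers, the $i$-th answer is Gaussian with variance $\sigma^2$. Its mean is $0$ under $P_0$ and $c_i(z)$ under $P_z$. The chain rule for the transcript laws gives

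$$0.18\le2^{-k}\sum_z\mathrm{KL}(P_0\|P_z)=2^{-k}\sum_z\frac{\mathbb E_0\sum_ic_i(z)^2}{2\sigma^2}=\frac n{2\sigma^22^k}.$$

Thus $n=\Omega(2^k/k)$. ∎

## E Proof of Theorem 3

Take the game for $\theta\wedge C$ from Appendix C.4, before its final two modifications. Keep the maps $\Gamma$ and $h$, but replace each stage by a sequential one.

A leader chooses $b\in[-R,R]$, and then a follower chooses $a\in[-R,R]$. The next state is $\Gamma(x,\nu(b-a))$. The leader pays $\frac12(a-b)^2$ and has no terminal cost. The follower pays $\frac\nu2(a^2-b^2)+h(x,b)$ and has terminal cost $g^A$.

We show by backward induction that the leader's value is zero and that the follower's value obeys (4). By Lemma 2, $|W'(0)|\le R/2$ and, for large $C_0$, $\nu|W''|\le\frac18$.

The follower's reduced objective is quadratic in $a$, with curvature $\nu(1+\nu W'')>0$. Its minimizer is

$$a=\frac{W'(0)+\nu W''b}{1+\nu W''},$$

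which satisfies $|a|\le5R/7$. The leader's reduced objective is therefore

$$\frac{(W'(0)-b)^2}{2(1+\nu W'')^2}.$$

This is a strongly convex quadratic with minimum zero at $b=W'(0)$. There $a=b$, which completes the induction.

Regard each move as a level whose objective is the mover's total cost. The dynamics are linear, so these objectives have degree at most four and polynomial description length.

Add a top level that chooses the initial coordinate $\theta$ within $X_1$, with all other coordinates zero. Give it the objective $\frac12\theta^2-b_1$, where $b_1$ is the leader's first move. Since $b_1=\theta\Psi$, we have

$$F(\theta)=\tfrac12\theta^2-\theta\Psi,\qquad F'(0)=-\Psi.$$

At $\theta=0$, every slope $W'(0)$ vanishes by Appendix C.4. All lower-level responses are therefore zero. ∎
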